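# Limits of Bounded-Lookahead Matching Algorithms for Directed Random Networks with Applications to Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum matching determines how many controllers a directed network needs for structural controllability. Greedy heuristics of Karp–Sipser type have been claimed to be asymptotically optimal on random networks with any degree distribution of finite mean. We determine how far such a claim can go. An algorithm has *lookahead* $Q$ if, apart from $o(n)$ edges, it inspects at most $Q$ edges per edge that it has irrevocably matched. We consider directed random networks with bounded degrees whose two extreme cavity fixed points are stable. We prove that leaf removal followed by some algorithm of bounded lookahead is asymptotically optimal if and only if no intermediate fixed point gives the true number of controllers. When one does, every such algorithm wastes at least $n\exp(-O(Q\log^2Q))$ controllers. Examples show that the power of $Q$ cannot be lowered in general, and that the waste can be linear even when $o(n)$ controllers suffice.

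## I. Introduction

Many engineered and biological systems are modeled as linear dynamics on a directed network, and a basic question is how many outside signals are needed to steer them. For structural controllability [2], this is a maximum matching problem [3]. Since the networks are large, it is attractive to build the matching greedily.

The best known heuristic is due to Karp and Sipser [4], who proved it asymptotically optimal on Erdős–Rényi networks. Bohman and Frieze [5] and Balister and Gerke [6] extended the analysis to prescribed degrees under conditions on the distribution. Shirani Faradonbeh, Tewari and Michailidis [1] studied a minimum degree version, KS, and a one-sided version, OKS. Their Theorem 2 and the remark after it assert that both are asymptotically optimal for every degree distribution with finite mean.

Several negative results are known. Bordenave, Lelarge and Salez [7] computed the limiting matching number and gave distributions for which the Karp–Sipser *analysis* breaks down. Brandenberger et al. [8] showed that the heuristic itself can fail on stochastic block models. Lower bounds for whole classes of greedy or local algorithms have been proved on specially constructed graphs [9], [10]. In the other direction, local algorithms achieve any fixed accuracy when degrees are bounded [11].

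These results leave open whether a better greedy rule, perhaps tuned to the degree distribution, always achieves error $o(n)$. We show that it does not. For bounded degrees, and under a stability condition, we identify exactly the distributions on which leaf removal followed by any algorithm of bounded lookahead must fail. In particular, the optimality assertions of [1] are false, and no rule of bounded radius repairs them. To our knowledge, this is the first such characterization for a class of matching algorithms on random networks with given degrees.

### A. Structural Controllability and Maximum Matchings

Consider $\dot x=Ax+Bu$, where the nonzero entries of $A$ are the edges of a directed network on $n$ vertices. The system is structurally controllable if it is controllable for some values of the nonzero entries of $A$ and $B$. Represent the network as a bipartite graph $G=(L,R,E)$ with $|L|=|R|=n$, in which an edge $i\to j$ joins the left copy of $i$ to the right copy of $j$.

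Let $\nu(G)$ be the size of a maximum matching. By the minimum inputs theorem [3], a matching $M$ yields a configuration with $\max\{1,n-|M|\}$ controllers, and a maximum matching yields an optimal one. We therefore call $\nu(G)-|M|$ the *loss* of $M$.

Section II describes the networks and Section III the algorithms. Section IV gives examples, and Section V states the main results. The longer proofs are in the appendices.

**Notations.** A leaf is a vertex of degree one. "Whp" means with probability tending to one as $n\to\infty$. Constants $c,C$, and those in $O(\cdot)$, may depend on the degree distributions and on a chosen fixed point, but not on $n$ or $Q$.

## II. Random Networks

Given degrees on $L\cup R$ with equal sums on the two sides, the *configuration model* pairs the left and right half-edges uniformly at random. Throughout, all degrees are at most a constant $\Delta$.

Let $p_{in},p_{out}$ be distributions on $\{0,\dots,\Delta\}$ with a common mean $\mu>0$. A degree sequence is *$\gamma$-close* to this pair if its empirical distributions on $R$ and $L$ are within $\ell_1$ distance $\gamma$ of $p_{in}$ and $p_{out}$, respectively. We write $DD(p_{in},p_{out})$ for any sequence of configuration models that is $o(1)$-close. After conditioning on the degrees, this includes independent degrees with surplus half-edges discarded, as in [1]. Parallel edges are kept (see Remark 1).

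Let $\Phi_{in},\Phi_{out}$ be the generating functions, and put $\phi_{in}=\Phi_{in}'/\mu$ and $\phi_{out}=\Phi_{out}'/\mu$. A *fixed point* is a solution in $[0,1]^2$ of the cavity equations
$$x=\phi_{in}(1-y),\qquad y=\phi_{out}(1-x).$$
Equivalently, $x$ is fixed by the nondecreasing map $T(x)=\phi_{in}(1-\phi_{out}(1-x))$. Define
$$U(x,y)=\Phi_{out}(1-x)+\Phi_{in}(1-y)+\mu xy-1 .$$

**Matching Number Formula** [7, Theorem 3]. *For $G=DD(p_{in},p_{out})$, in probability,*
$$1-\frac{\nu(G)}n\to U^*:=\max_{0\le x\le1}U\big(x,\phi_{out}(1-x)\big).\tag{1}$$

The function being maximized has derivative $\mu\phi_{out}'(1-x)(T(x)-x)$. Hence $U^*$ is the largest value of $U$ at a fixed point.

Let $(x_-,y_+)$ and $(x_+,y_-)$ be the fixed points with smallest and largest $x$. We call them *extreme*, and all others *intermediate*. The "smallest solution" formula in [1, Theorem 3] is the average of $U$ over the two extreme fixed points.

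**Definition 1.** The pair $(p_{in},p_{out})$ is

- *stable* if $\phi_{in}'(1-y)\,\phi_{out}'(1-x)<1$ at both extreme fixed points;
- *obstructed* if $U(x,y)=U^*$ at some intermediate fixed point;
- *leafless* if $p_{in}(1)=p_{out}(1)=0$.

The product above is $T'(x)$. If $p_{in}(1),p_{out}(1)>0$, it is automatically at most one at the extreme fixed points, so stability only excludes equality. For a leafless pair, the extreme fixed points are $(0,1)$ and $(1,0)$, where $U$ equals $p_{in}(0)$ and $p_{out}(0)$. Stability then reads
$$\phi_{in}'(0)\phi_{out}'(1)<1,\qquad \phi_{out}'(0)\phi_{in}'(1)<1.\tag{2}$$
This always holds if all degrees are at least three.

**Lemma 1.** *A stable leafless pair that is a limit of obstructed leafless pairs is obstructed.*

*Proof.* We have $T'<1$ near $0$ and near $1$, uniformly over nearby pairs. Their intermediate fixed points therefore stay away from $x=0$ and $x=1$, and accumulate only at intermediate fixed points of the limit. Both $U$ and $U^*$ are continuous in the pair. ∎

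## III. Matching Algorithms

**Definition 2.** A *probe algorithm* knows all degrees and may use randomness and unlimited computation. It can *probe* a half-edge to learn its partner. It can *commit* a probed edge, disjoint from the earlier ones, irrevocably to its matching. It has *lookahead $Q$ with slack $\sigma$* if at all times
$$\#\text{probes}\le Q\cdot\#\text{commits}+\sigma.\tag{3}$$
It may also receive *advice*, a bit string that depends arbitrarily on $G$. On $DD$ networks, "lookahead $Q$" means that (3) holds whp with $\sigma=o(n)$, using $o(n)$ bits of advice.

This is a query version of emitting the parts of a solution with bounded delay, as studied for spanning trees in [12].

The three heuristics of [1] choose a non-isolated vertex, match it to a neighbor, and delete both. Greedy chooses any right vertex, OKS a right vertex of minimum degree, and KS a vertex of minimum degree on either side. Probing the edges of the deleted vertices keeps all degrees up to date. So, with ties broken by labels or at random, all three have lookahead $2\Delta$.

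Much stronger heuristics also qualify. The *$r$-type* of a half-edge at $v$ is the isomorphism class of the subgraph formed by all edges with an end within distance $r$ of $v$. The subgraph is rooted at the half-edge, and its two sides are marked.

A *radius-$r$ rule* sees, at each step, how many half-edges of each type the current network contains. It selects a type that occurs, using all counts seen so far and its own coins. It then matches along a uniformly random half-edge of that type and deletes both ends. Examples are the original rule of [4], the minimum degree sum rule, and decimation guided by $r$ fresh rounds of belief propagation.

**Lemma 2.** *On $DD(p_{in},p_{out})$, every radius-$r$ rule can be simulated with lookahead $Q$, where $Q$ depends only on $r$ and the pair.*

*Leaf removal* repeatedly matches a leaf to its neighbor and deletes both. It incurs no loss. The edges that remain form the *core*, which does not depend on the order of removal [13]. We regard deleted vertices as isolated vertices of the core.

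**Definition 3.** An algorithm is of *Karp–Sipser type with lookahead $Q$* if it first performs leaf removal and then runs an algorithm with lookahead $Q$ on the core. The second algorithm is told the degrees in the core, and its counts in (3) start from zero.

## IV. Numerical Examples

For $D\ge15$, let $p^{(D)}$ be the distribution on $\{3,D\}$ with
$$\phi(u)=\tfrac49u^2+\tfrac59u^{D-1},\qquad \frac1\mu=\frac4{27}+\frac5{9D},$$
and use it on both sides. The pair is leafless and stable, and $U=0$ at its extreme fixed points. The function $\frac4{27}(1-y)^3+\frac y4$ has minimum $\frac18$ on $[0,1]$. Hence, for every $y$,
$$\frac{U(1/4,y)}{\mu}\ge\frac1{16}+\frac18-\frac4{27}-\frac5{9D}=\frac{17}{432}-\frac5{9D}>0 .$$
So $U^*>0$ and the pair is obstructed. For $D=15$, four fifths of the vertices have degree three, and $U^*\ge1/80$.

Next let $p_a$ put mass $1-a$ on degree $3$ and mass $a$ on degree $15$, again on both sides. Put
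$$a_c=\inf\{a:U^*>0\}\le1/5 .$$
By Lemma 1, $p_{a_c}$ is obstructed. At $a=0$, the only intermediate fixed point is $x=y=(3-\sqrt5)/2$, where $U\approx-0.09$. Thus $a_c>0$, and by continuity $U^*=0$ for all $a\le a_c$. Evaluating $U$ at the symmetric fixed point suggests $a_c\approx0.11$; we do not use this value.

## V. Matching Algorithms in Random Networks

### A. Stable Degree Distributions

By (1), each fixed point gives an asymptotic lower bound on the number of controllers. Our first theorem says that bounded lookahead cannot attain the bound given by an intermediate fixed point.

**Theorem 1 (Lower bound).** *Let $(p_{in},p_{out})$ be a stable leafless pair with bounded degrees, and let $(x,y)$ be an intermediate fixed point. There is a constant $C$ with the following property. Fix $Q\ge2$, put*
$$\gamma=\exp(-CQ\log^2Q),$$
*and let $n$ be sufficiently large. Run any probe algorithm with $\lfloor\gamma n\rfloor$ bits of advice on a configuration model that is $\gamma$-close to the pair. With probability at least $1-e^{-\gamma n}$, either it violates (3) with $\sigma=\gamma n$, or its output $M$ satisfies*
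$$n-|M|\ge\big(U(x,y)+\gamma\big)n .$$

The proof stops the algorithm after $\epsilon n$ probes. Those probes can raise an upper bound on the matching number by only $O(\epsilon^2n)$. The commits that must accompany them lower it by an amount linear in $\epsilon n$.

For algorithms of Karp–Sipser type, this is the only obstacle.

**Theorem 2 (Characterization).** *Let $G=DD(p_{in},p_{out})$, where the pair is stable and has bounded degrees.*

*(i) Suppose the pair is obstructed. There is a constant $C$ such that, for each fixed $Q\ge2$, every algorithm of Karp–Sipser type with lookahead $Q$ has loss at least $n\exp(-CQ\log^2Q)$ whp. If the pair is also leafless, this holds for every algorithm with lookahead $Q$.*

*(ii) Suppose the pair is not obstructed. Then, for some constant $Q$, an algorithm of Karp–Sipser type with lookahead $Q$ and no advice has loss $o(n)$ whp.*

For instance, if all degrees lie between $3$ and $\Delta$ and a positive fraction of the vertices need controllers, then no algorithm of bounded lookahead is asymptotically optimal.

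**Remark 1.** With bounded degrees, the probability of having no parallel edges is bounded away from zero. So all whp statements also hold for simple networks. Alternatively, the parallel edges can be listed in the advice, so Theorem 1 also covers heuristics that merge them first.

**Remark 2.** The algorithm in (ii) makes linearly many greedy commits and then reads the rest of the network, as (3) permits. We do not claim that it is a radius-$r$ rule or that it runs in linear time.

### B. Two-Point Degree Distributions

**Corollary 1.** *(a) On $DD(p^{(15)},p^{(15)})$, Greedy, OKS, KS and every rule of bounded radius have loss $\Omega(n)$ whp.*

*(b) There is a constant $C$ such that the following holds whenever $Q\ge2$ and $0\le a_c-a\le\exp(-CQ\log^2Q)$. Whp, $DD(p_a,p_a)$ needs only $o(n)$ controllers, while any given algorithm with lookahead $Q$ uses $\Omega(n)$.*

Part (a) follows from Theorem 2(i) and Lemma 2. Part (b) is Theorem 1 for $p_{a_c}$, applied at an intermediate fixed point with $U=0$.

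The last result shows that the power of $Q$ in Theorems 1 and 2 is best possible.

**Theorem 3 (Sharpness).** *For every $\delta>0$ there is a $D\ge15$ such that, for all sufficiently large fixed $Q$, some algorithm with lookahead $Q$ and no advice has loss at most $n\exp(-Q^{1-\delta})$ whp on the obstructed network $DD(p^{(D)},p^{(D)})$.*

## VI. Conclusion

For stable pairs with bounded degrees, the fixed points that give the number of controllers also decide whether leaf removal and bounded lookahead can attain that number asymptotically. When they cannot, the loss is at least $n\exp(-Q^{1+o(1)})$, and the exponent one cannot be lowered in general.

Three questions remain open. The first is whether every stable unobstructed pair admits an asymptotically optimal rule of bounded radius. The other two are the extensions to unbounded degrees and to undirected networks.

## Appendix A: Proof of Lemma 2

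There are finitely many $r$-types. Their frequencies in the input converge in probability, by local convergence of the configuration model to a Galton–Watson tree. Call a type *common* if its limiting frequency is positive.

The advice contains the initial counts and the set of half-edges of uncommon types. Whp this set has size $o(n)$, so $o(n)$ bits suffice. We probe the neighborhoods of these half-edges at the start. After each commit, we probe all input edges within distance $2r+3$ of the committed edge. This reveals every change of type. So we can maintain all counts, together with complete lists for the uncommon types.

If the rule selects an uncommon type, we sample from its list. Otherwise we sample uniform half-edges and probe their neighborhoods, until we find one that is still present and has the selected type.

Each commit changes boundedly many types. Hence, for a small $\delta>0$, each trial during the first $\delta n$ steps succeeds with probability bounded away from zero. By Chernoff's bound, whp the first $j$ steps use at most $C_rj+o(n)$ probes, simultaneously for all $j\le\delta n$. The whole network takes at most $\Delta n$ probes, so $Q=C_r+\Delta/\delta$ suffices. ∎

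## Appendix B: An Upper Bound for Partially Revealed Networks

For a bipartite multigraph $J$, let $I_J(w)=1$ if some maximum matching misses $w$, and $I_J(w)=0$ otherwise. A *pendant edge* joins a vertex to a new leaf. The following facts are standard.

**Lemma 3.** *Let $u$ be a left vertex and $v$ a right vertex of $J$.*

*(a) Adding the edge $uv$ raises $\nu$ by $I_J(u)I_J(v)$. Adding a pendant edge at $u$ raises it by $I_J(u)$.*

*(b) Adding a pendant edge at $u$ does not increase $I$ at any left vertex, and does not decrease $I$ at any right vertex of $J$.*

*Proof.* Suppose maximum matchings $N_1,N_2$ miss $u,v$, respectively, and $N_1$ covers $v$. The component of $N_1\triangle N_2$ at $v$ is a path of even length, and it does not contain $u$. Switching $N_1$ along it gives a maximum matching that misses both vertices. So two vertices on opposite sides that can be missed separately can be missed together. This gives (a).

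For (b), let $J'$ be the new graph and $z$ the new leaf. If $I_J(u)=0$, maximum matchings of $J$ remain maximum, which proves the claim for right vertices. In this case $I_{J'}(z)=1$. So any left vertex that can be missed in $J'$ can be missed together with $z$, and hence in $J$.

If $I_J(u)=1$, the maximum matchings of $J'$ are those of $J$ that miss $u$, with $uz$ added. Both claims then follow from the first paragraph. ∎

A *partial network* $H$ is a bipartite multigraph with $m$ unpaired, or *free*, half-edges on each side. Its *completion* pairs them uniformly at random. To form $H^{x,y}$, turn each free left half-edge into a pendant edge with probability $x$, and each free right half-edge with probability $y$, independently. Discard the others. Put
$$\Psi_H(x,y)=\mathbb E\,\nu(H^{x,y})-mxy .$$

**Lemma 4.** *For every partial network $H$ and every $x\in[0,1]$, the completion $G$ satisfies*
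$$\mathbb E\,\nu(G)\le\max_{0\le y\le1}\Psi_H(x,y)+O(m^{5/6}),$$
*with an absolute implied constant.*

The proof is an interpolation in the spirit of [14], [15], along an adaptively chosen path as in [16].

*Proof.* Assume that $m$ is large. Order the free left and right half-edges uniformly and independently as $a_1,\dots,a_m$ and $b_1,\dots,b_m$. For $t+i\le m$ and $t+j\le m$, form $J_{t,i,j}$ from $H$ as follows. Pair $a_q$ with $b_q$ for $q\le t$. Turn the last $i$ of the $a$'s and the last $j$ of the $b$'s into pendant edges.

Let $f(t,i,j)=\mathbb E\nu(J_{t,i,j})$. This function is 1-Lipschitz in each argument, and $f(m,0,0)=\mathbb E\nu(G)$. A transposition in either ordering changes $\nu$ by at most two. So Azuma's inequality gives $\mathbb E|\nu(J_{t,i,j})-f(t,i,j)|=O(\sqrt m)$.

Fix $t$ and $j$. Let $\alpha$ and $\beta$ be the fractions of unused left and right half-edges whose vertex has $I=1$ in $J_{t,i,j}$. Put $A_i=\mathbb E\alpha$ and $B_i=\mathbb E\beta$. By Lemma 3(a), the forward differences of $f$ in $t$, $i$ and $j$ are $\mathbb E[\alpha\beta]$, $A_i$ and $B_i$. Moreover, $A_i$ and $B_i$ are the means of $I$ at the vertices of $a_{t+1}$ and $b_{t+1}$. So Lemma 3(b) shows that $A_i$ is nonincreasing in $i$ and $B_i$ is nondecreasing.

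Let $h=\lceil m^{2/3}\rceil$ and $W=\lceil m^{5/6}\rceil$. Define $X$ as the conditional mean of
$$\big(\nu(J_{t,i+h,j})-\nu(J_{t,i,j})\big)/h,$$
given the entries of the orderings used in $J_{t,i,j}$. Lemma 3 gives $X\le\alpha$. Also $A_{i+h}\le\mathbb EX\le A_i$ and $\mathbb E|X-\mathbb EX|=O(\sqrt m/h)$. Therefore
$$\mathbb E[\alpha\beta]-A_iB_i\le\mathbb E(\alpha-A_i)_+=\mathbb E(A_i-\alpha)_+\le A_i-A_{i+h}+O(\sqrt m/h).$$

Let $g(t,i,j)$, $\bar A$ and $\bar B$ be the averages of $f$, $A$ and $B$ over the indices $i,\dots,i+W-1$. The differences $A_i-A_{i+h}$ average to at most $h/W$. Since $A$ and $B$ are oppositely monotone, Chebyshev's sum inequality gives
$$g(t+1,i,j)\le g(t,i,j)+\bar A\bar B+O(m^{-1/6}).\tag{4}$$
The monotonicity of $B$ also gives, for $\xi,\zeta\in\{0,1\}$,
$$g(t,i+\xi,j+\zeta)\ge g(t,i,j)+\xi\bar A+\zeta\bar B.\tag{5}$$

Start a random walk at $(m-W-h,0,0)$. Move from $(t+1,i,j)$ to $(t,i+\xi,j+\zeta)$, where $\xi$ and $\zeta$ are Bernoulli with means $x$ and $\bar A$. All indices used above stay in range. By (4) and (5), the expected change of $g-xj$ in one step is at least
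$$x\bar A+\bar A\bar B-\bar A\bar B-x\bar A-O(m^{-1/6})=-O(m^{-1/6}).$$

The walk ends at a point $(0,i,j)$ with $\mathbb E|i-xm|=O(m^{5/6})$. There, the Lipschitz property gives
$$g(0,i,j)-xj\le\Psi_H(x,j/m)+|i-xm|+O(m^{5/6}).$$
The starting value of $g$ is $\mathbb E\nu(G)+O(m^{5/6})$, which proves the lemma. ∎

## Appendix C: Proof of Theorem 1

We may take $Q$ to be an integer. Since the pair is leafless and $(x,y)$ is intermediate, $\kappa=\min\{x,1-x,y,1-y\}$ is positive. Choose a large constant $C_1$ and then a large constant $C_2$. Set
$$Q'=Q+2\Delta+1,\qquad \ell=\lceil C_1\log Q\rceil,\qquad K=400\Delta^3\ell^2Q',$$
$$\rho=\frac{\kappa^{\Delta K}}K,\qquad \epsilon=\frac{\rho}{C_2Q'},\qquad k=\Big\lceil\frac{\epsilon n}{Q'}\Big\rceil,\qquad s=Q'k .$$
Then $\log(1/\epsilon)=O(Q\log^2Q)$, so we can choose $C$ such that $\gamma\le\epsilon^5$.

Fix the advice string and the coins. It suffices to bound the failure probability by $e^{-2\gamma n}$, and then to take a union bound over the advice.

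Run the algorithm until its $k$-th commit. If it violates (3) earlier, there is nothing to prove. The same is true if it terminates earlier, because $U(x,y)\le1-\mu xy$ and $\epsilon$ is small.

Otherwise let $M_0$ be the set of its first $k$ commits. At most $(Q+1)k$ probes have been made. We probe all remaining edges at $V(M_0)$. In every case, we then add arbitrary probes until exactly $s$ distinct edges are known.

Let $H_i$ be the partial network on $L\cup R$ after $i$ probes, and let $H=H_s$. A vertex is *touched* once one of its edges is known. Degrees always refer to $G$.

**Step 1: Probes gain only $O(\epsilon^2n)$.** Every component of $H_0^{x,y}$ is a star, so
$$\Psi_{H_0}(x,y)=n(1-U(x,y))+O(\gamma n).$$

Suppose the next probe is a left half-edge at $u$, and its partner turns out to be at $v$. The other case is symmetric. Form $J$ from $H_i$ by adding the random pendant edges at all free half-edges except these two. By Lemma 3, pendant edges at both $u$ and $v$ raise $\nu(J)$ by at least $I_J(u)+I_J(v)$. Taking expectations over the pendant edges,
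$$\Psi_{H_{i+1}}(x,y)-\Psi_{H_i}(x,y)\le\mathbb E\big[(I_J(u)-y)(I_J(v)-x)\big].$$

If $v$ is untouched, its component in $J$ is a star. Then $I_J(v)$ has mean $(1-y)^{\deg v-1}$ and is independent of $I_J(u)$. Also, the law of $I_J(u)$ does not depend on the choice of $v$.

The partner is uniform among the free right half-edges, and all but an $O(\epsilon)$ fraction of them are at untouched vertices. Averaging over the partner, the expected increment is at most
$$\big|\phi_{in}(1-y)-x\big|+O(\epsilon)=O(\epsilon).$$
The increments are bounded by three in absolute value. By Azuma's inequality, except with probability $e^{-c\epsilon^3n}$,
$$\Psi_H(x,y)\le n(1-U(x,y))+O(\epsilon^2n).\tag{6}$$

**Step 2: Few touched vertices lie in large clusters.** A *left cluster* is a component of the subgraph of $G$ induced by $R$ and the left vertices of degree two. Right clusters are defined symmetrically. A cluster is *large* if it has more than $\ell$ vertices. We claim that at most $s/K$ touched vertices lie in large left clusters, except with probability $2e^{-cs/K}$.

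To see this, run the same $s$ probes, but expose all edges at a left cluster as soon as a probe starts or ends in it. Each probe opens at most one new cluster.

A cluster is explored with a queue of right half-edges, which initially has at most $2\Delta$ entries. Pair the next half-edge in the queue. If this reaches a left vertex of degree two, pair that vertex's other half-edge. Then add to the queue any new half-edges of the right vertex reached.

Fix a small constant $\delta$. While fewer than $\delta n$ edges are exposed, the number of additions is dominated by a bounded variable with mean at most $\phi_{out}'(0)\phi_{in}'(1)+O(\delta)$. By (2), this mean is less than one.

Until then, the numbers of vertices and edges exposed in successive clusters are dominated by independent copies $S_1,\dots,S_s$ of a variable $S$ with $\mathbb Ee^{2\lambda S}\le C_3$. Here $\lambda,C_3>0$ are constants. Their sum is $O(s)$ except with probability $e^{-s}$, so the limit $\delta n$ is not reached. Markov's inequality gives
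$$\mathbb P\Big(\sum_iS_i\mathbf 1_{S_i>\ell}\ge s/K\Big)\le\exp\big(sC_3e^{-\lambda\ell}-\lambda s/K\big)\le e^{-\lambda s/(2K)}$$
when $C_1$ is large. This proves the claim, and the same holds for right clusters.

**Step 3: Cutting $H$ into small trees.** Call a probe a *collision* if its answer lies at a vertex that is already touched. Each probe is a collision with conditional probability $O(\epsilon)$, and $\epsilon\le1/(C_2K)$. So there are at most $s/(2K)$ collisions, except with probability $e^{-c\epsilon s}$. The other probed edges form a forest $F$ on the at most $2s$ touched vertices.

Let $Z_0$ contain the ends of the collision edges, the touched vertices of degree one, and the touched vertices in large clusters of either kind. There are at most $2\gamma n\le s/K$ vertices of degree one, so $|Z_0|\le4s/K$.

Root the trees of $F$. Repeatedly select a lowest vertex whose remaining subtree has more than $K$ vertices, and remove that subtree. At most $2s/K$ vertices are selected. Add them to $Z_0$ and close the resulting set under least common ancestors, which at most doubles its size (a standard device; see [17]). We obtain a set $Z$ with $|Z|\le12s/K$.

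Call the components of $F-Z$ *pieces*. Each piece is an induced tree of $H$ with at most $K$ vertices. At most two edges of $H$ leave it, one upward and one downward. We call these edges its *exits*. They end in $Z$.

Call a left vertex $u$ *bad* if some path in $H$ from $u$ to $Z$ contains at most one left vertex outside $Z$ of degree at least three. Paths of length zero are allowed. Bad right vertices are defined symmetrically.

To count bad left vertices, stop such a path at its first vertex in $Z$ and read it backward. After that vertex come a stretch inside one left cluster, one further vertex, and a stretch inside one left cluster. Any of these three parts may be absent, and neither cluster is large. Counting both sides, the number of bad vertices is at most
$$2(1+\Delta\ell)^2(1+\Delta)|Z|\le192\Delta^3\ell^2s/K<k/2 .$$
So at least $k/2$ edges of $M_0$ have no bad end. Each lies inside a piece, so at least $k/K$ pieces contain such an edge.

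**Step 4: Commits lose at least $\rho k$.** In each of these pieces $P$, fix an edge $uv\in M_0$ with no bad end, where $u\in L$. Removing $uv$ splits $P$ into trees $P_u\ni u$ and $P_v\ni v$. Let $\mathcal E_P$ be the following event for $H^{x,y}$:

- in $P_u$, every free left half-edge becomes a pendant edge, and no free right half-edge does;
- in $P_v$, the same holds with the sides exchanged.

Then $\mathbb P(\mathcal E_P)\ge\kappa^{\Delta K}$. We show that, on $\mathcal E_P$, every matching $N$ of $H^{x,y}$ that contains $uv$ has an augmenting path within $P$ and its pendant edges.

Walk from $u$ away from $v$. A left vertex $w$ is entered along its edge of $N$, and it has $\deg w-1\ge1$ other edges in $H^{x,y}$. Take the one whose branch contains the fewest exits, counting the edge itself. At a right vertex, stop if $N$ misses it, and otherwise follow its edge of $N$. That edge is never a pendant edge, by the definition of $\mathcal E_P$.

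At most two exits lie ahead at the start. This number never increases, and it is at least halved at every left vertex of degree at least three. So it is zero after two such vertices. Since $u$ is not bad, the walk cannot reach $Z$ without passing two of them. Hence the walk never uses an exit, and it ends at a right vertex missed by $N$.

The symmetric walk from $v$ ends at a left vertex missed by $N$. Together with $uv$, the two walks form an augmenting path.

Put $H'=H-V(M_0)$, which has the same free half-edges as $H$. Apply the above with $N$ equal to the union of $M_0$ and a maximum matching of $(H')^{x,y}$. Paths from different pieces are vertex-disjoint. Taking expectations gives
$$k+\Psi_{H'}(x,y)\le\Psi_H(x,y)-\rho k\le\Psi_H(x,y)-C_2\epsilon^2n.\tag{7}$$

**Step 5: Completing the network.** As a function of $z\in[0,1]$, the difference
$$\Psi_{H'}(x,z)-n(1-U(x,z))$$
is $O(\epsilon n)$-Lipschitz. Indeed, an untouched right vertex $v$ contributes $1-(1-z)^{\deg v}$, the touched vertices have $O(\epsilon n)$ free half-edges, and $m=\mu n+O(\epsilon n)$.

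The function $z\mapsto U(x,z)$ has derivative zero at $y$, and its second derivative $\Phi_{in}''(1-z)$ is positive for $z<1$. Hence $U(x,z)\ge U(x,y)+c(z-y)^2$ on $[0,1]$. It follows that
$$\max_z\Psi_{H'}(x,z)\le\Psi_{H'}(x,y)+O(\epsilon^2n).\tag{8}$$

Given the $s$ probes, $G-V(M_0)$ is the completion of $H'$. By Azuma's inequality, its matching number exceeds its conditional mean by more than $\epsilon^2n$ with probability at most $e^{-c\epsilon^4n}$.

Whatever the algorithm does later, its output $M$ contains $M_0$. Lemma 4 and (6)–(8) therefore give
$$|M|\le k+\nu(G-V(M_0))\le n(1-U(x,y))-(C_2-O(1))\epsilon^2n+O(n^{5/6}).$$
The $O(1)$ term does not depend on $C_2$. For large $C_2$ and $n$, the right side is at most $n(1-U(x,y)-\gamma)$. The failure probabilities sum to $O(e^{-c\epsilon^4n})\le e^{-2\gamma n}$. ∎

## Appendix D: Proof of Theorem 2

Matching along a half-edge and deleting both ends exposes only deleted edges. What remains is therefore a configuration model, given its degrees.

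Matching a right leaf changes the degree of no surviving left vertex. Suppose the current degrees are $\delta$-close to a pair with $p_{in}(1)=0$ and $\phi_{in}'(0)\phi_{out}'(1)<1$. Then this step changes the number of right leaves by a bounded amount, whose mean is at most
$$-1+\phi_{out}'(1)\phi_{in}'(0)+O(\delta)+o(1)\le-c\tag{9}$$
for small $\delta$. The same holds with the sides exchanged.

**Step 1: The core.** We use the usual peeling computation [18]; see [19] for the size of the core in undirected networks.

First remove only right leaves, in rounds. Each round deletes all left vertices adjacent to a right leaf. Put $x_h=T^h(0)$ and $y_h=\phi_{out}(1-x_h)$, so that $(x_h,y_h)\to(x_-,y_+)$.

On the limiting Galton–Watson tree, induction shows that a non-root left vertex survives $h$ rounds run in its own subtree with probability $y_h$. Similarly, a left root of degree $j$ survives, with all its edges, with probability $(1-x_h)^j$.

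At a right root of degree $j$, the number of children that survive in their own subtrees is $\mathrm{Bin}(j,y_h)$. If this number is at least two, it is the remaining degree. Otherwise the root is isolated, unless the number dropped in round $h$. That has probability at most $\Delta(y_{h-1}-y_h)\to0$.

Let $n\to\infty$ and then $h\to\infty$. The remaining degrees converge to a pair with mean $\mu(1-x_-)y_+$. If this mean is zero, the core has $o(n)$ edges. Otherwise the pair has no right leaves, and
$$\phi^{(1)}_{in}(1-y')=\frac{\phi_{in}(1-y_+y')-x_-}{1-x_-},\qquad \phi^{(1)}_{out}(1-x')=\frac{\phi_{out}((1-x_-)(1-x'))}{y_+}.$$
These are the original cavity equations, with the box $[x_-,1]\times[0,y_+]$ rescaled affinely to the unit square.

By stability, (9) applies to this pair. So whp the remaining right leaves are exhausted within $\eta_hn$ further steps, where $\eta_h\to0$ as $h\to\infty$.

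Now repeat the argument for left leaves, whose removal creates no right leaves. If $x_-=x_+$, the core has $o(n)$ edges. The pair is then unobstructed, and (ii) is immediate.

Otherwise, the degrees of the core converge in probability to a leafless pair. Its cavity equations are the original ones on $[x_-,x_+]\times[y_-,y_+]$, rescaled to the unit square, and its mean is $\mu(x_+-x_-)(y_+-y_-)$.

Rescaling preserves the fixed points and the values of $T'$ at them. Moreover,
$$\nabla U=\mu\big(y-\phi_{out}(1-x),\ x-\phi_{in}(1-y)\big),$$
so the function $U$ of the core differs from the rescaled original by a constant. Thus the pair of the core is stable, and it is obstructed exactly when the original pair is.

**Step 2: Part (i).** Condition on the leaf removal. Apply Theorem 1 to the core at a maximizing intermediate fixed point, and compare with (1). The loss on the core is at least $\gamma n-o(n)$ whp, and it equals the loss on $G$. For a leafless pair, we can also apply Theorem 1 directly to $G$. Increasing $C$ absorbs the $o(n)$ term.

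**Step 3: Part (ii).** Run the following rule on the core for $k=\lfloor\delta n\rfloor$ steps, where $\delta$ is small. Match a leaf if there is one, and otherwise match along any remaining half-edge. Then probe all remaining edges and add a maximum matching of what is left. This algorithm has lookahead $2\Delta/\delta$.

The number of leaves starts at zero and has bounded increments. By (9), it has negative drift whenever it is positive. So whp it stays below $\log^2n$ for all $k$ steps.

An unmatched vertex becomes isolated only if it is a leaf that loses its edge, or if it loses at least two edges in one step. While there are at most $\log^2n$ leaves, this happens with probability $O(\log^2n/n)$ per step. Hence whp each side loses $k+o(n)$ non-isolated vertices.

Every subsequential limit of the remaining degree distributions is leafless and within $O(\delta)$ of the pair of the core. By Lemma 1, it is unobstructed when $\delta$ is small. Its $U^*$ is then the larger of its two masses at degree zero.

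By (1), the final matching covers all but $o(n)$ of the non-isolated core vertices on the side that has fewer of them. Its loss is therefore $o(n)$. ∎

## Appendix E: Proof of Theorem 3

Let $D$ be large and $h\ge1$. Put $b=\lceil D/10\rceil$ and $\epsilon=(2D)^{-h}$. Mark each right vertex independently with probability $\epsilon$. In this appendix, $c$ is an absolute constant.

**Step 1: A local test.** Consider the limiting tree rooted at a right vertex. A left vertex is *$(j,0)$-rich* if it has degree $D$. It is *$(j,i+1)$-rich* if it has degree $D$ and at least $j$ of its children are unmarked, have degree three, and have two $(j,i)$-rich children. These events decrease with $i$. Their intersection defines *$(j,\infty)$-rich*.

Let $r_i$ be the probability that a vertex of degree $D$ is not $(b,i)$-rich. If $r_i\le0.01$, its children qualify independently, each with probability
$$(1-\epsilon)\cdot\tfrac49\cdot\big(\tfrac59\big)^2(1-r_i)^2\ge\tfrac18 .$$
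Chernoff's bound and induction give $r_i\le e^{-cD}$ for all $i$.

Let $q_i$ be the probability that a vertex of degree $D$ is $(b,i)$-rich but not $(3,\infty)$-rich. Then $q_0\le e^{-cD}$. The event at level $i+1$ requires at least $b-2$ children of degree three, each with a child for which the event holds at level $i$. So, for large $D$,
$$q_{i+1}\le\binom D{b-2}(2q_i)^{b-2}\le(60q_i)^{b-2}\le q_i^{D/30}.$$
Hence $q_h\le\exp(-(D/30)^h)$.

**Step 2: The algorithm.** Visit the marked vertices $v$ in random order. If $v$ has degree three, test whether its three neighbors are $(b,h)$-rich. This takes at most $(2D)^{h+1}$ probes.

Let $u$ be the first neighbor of $v$. Commit $uv$ if the test succeeds without meeting a cycle and $u$ has no other marked neighbor. These edges form a matching $M_0$. Finally, probe everything and extend $M_0$ optimally.

The limiting probability that a marked vertex yields a commit is at least
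$$\tfrac45\big(\tfrac59\big)^3\big(\tfrac12-3e^{-cD}\big)>\tfrac1{20}.$$
So whp $|M_0|\ge\epsilon n/20$. Because the order is random, whp the first $j$ visits yield at least $j/20-o(n)$ commits, for all $j$. The network has fewer than $7n$ edges. Thus the algorithm has lookahead $20(2D)^{h+1}$.

**Step 3: The loss.** Let $A_0$ be the set of left vertices of degree $D$. Let $B_i$ be the set of right vertices of degree three whose neighbors all lie in $A_i$. Let $A_{i+1}\subseteq A_i$ be the set of vertices with at least three edges to unmarked vertices of $B_i$. For any fixed $t_0$, some $t<t_0$ satisfies $|A_t\setminus A_{t+1}|\le n/t_0$.

By Hall's theorem, $A_{t+1}$ can be matched into the unmarked part of $B_t$. Let $M_1$ be the set of edges of $M_0$ whose right end lies in $B_t$. These ends are marked. So $M_1$, together with the Hall edges at the vertices that it leaves uncovered, is a matching between $A_t$ and $B_t$ of size at least $|A_{t+1}|$.

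A maximum matching of $G$ has at least $\nu(G)-|A_t|$ edges that avoid $A_t$, and these edges also avoid $B_t$. Hence $M_1$ extends to a matching of size at least $\nu(G)-n/t_0$. Inserting each edge of $M_0\setminus M_1$ costs at most one more.

In a neighborhood without cycles, a $(3,t_0)$-rich vertex belongs to $A_{t_0}\subseteq A_t$, by induction. So, with $o(n)$ exceptions, the right end of an edge in $M_0\setminus M_1$ has a neighbor that is $(b,h)$-rich but not $(3,t_0)$-rich. By local convergence, whp the loss is at most
$$\big(3\epsilon q_h+1/t_0+o(1)\big)n\le n\exp\big(-(D/30)^h\big),$$
provided that $t_0$ is large.

Choose $D$ so that $\theta=\log(D/30)/\log(2D)>1-\delta$. Given $Q$, take the largest $h$ with $20(2D)^{h+1}\le Q$. Then
$$(D/30)^h\ge\big(Q/(80D^2)\big)^\theta\ge Q^{1-\delta}$$
for all sufficiently large $Q$. ∎

## References

[1] M. K. Shirani Faradonbeh, A. Tewari and G. Michailidis, "Optimality of fast matching algorithms for random networks with applications to structural controllability," arXiv:1503.08019.

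[2] C.-T. Lin, "Structural controllability," *IEEE Trans. Automat. Control*, vol. 19, 1974.

[3] Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[4] R. M. Karp and M. Sipser, "Maximum matchings in sparse random graphs," *FOCS*, 1981.

[5] T. Bohman and A. Frieze, "Karp–Sipser on random graphs with a fixed degree sequence," *Combin. Probab. Comput.*, vol. 20, 2011.

[6] P. Balister and S. Gerke, "Controllability and matchings in random bipartite graphs," *Surveys in Combinatorics*, 2015.

[7] C. Bordenave, M. Lelarge and J. Salez, "Matchings on infinite graphs," *Probab. Theory Related Fields*, vol. 157, 2013.

[8] A. Brandenberger, B. Chin, N. S. Sheffield and D. Shyamal, "Matching algorithms in the sparse stochastic block model," arXiv:2403.02140.

[9] B. Besser and M. Poloczek, "Greedy matching: guarantees and limitations," arXiv:1505.04198.

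[10] S. Behnezhad, M. Roghani and A. Rubinstein, "Local computation algorithms for maximum matching: new lower bounds," arXiv:2311.09359.

[11] H. N. Nguyen and K. Onak, "Constant-time approximation algorithms via local improvements," *FOCS*, 2008.

[12] K. Casel and S. Neubert, "Emit as you go: enumerating edges of a spanning tree," *AAMAS*, 2025.

[13] M. Bauer and O. Golinelli, "Core percolation in random graphs: a critical phenomena analysis," *Eur. Phys. J. B*, vol. 24, 2001.

[14] M. Bayati, D. Gamarnik and P. Tetali, "Combinatorial approach to the interpolation method and scaling limits in sparse random graphs," *Ann. Probab.*, vol. 41, 2013.

[15] J. Salez, "The interpolation method for random graphs with prescribed degrees," *Combin. Probab. Comput.*, vol. 25, 2016.

[16] J. Barbier and N. Macris, "The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Related Fields*, vol. 174, 2019.

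[17] F. V. Fomin, D. Lokshtanov, N. Misra and S. Saurabh, "Planar F-deletion: approximation, kernelization and optimal FPT algorithms," *FOCS*, 2012.

[18] M. Luby, M. Mitzenmacher, M. A. Shokrollahi and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[19] A. Chatterjee, J. H. Lee and H. Zhu, "Asymptotic size of the Karp–Sipser core in configuration model," arXiv:2508.19453.
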